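\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\def\g{\gamma}
\def\ph{\varphi}
\def\J{{\mathcal J}}
\def\E{{\mathcal E}}
\def\H{{\mathcal H}}
\def\G{{\mathcal G}}
\def\h{{\mathfrak h}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}

\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\noindent{\bf \Large On sustaining stationary measures of a discrete-time stochastic control system without randomization, with applications to linear systems}
\bigskip
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small {\bf Abstract.} We ask which stationary measures of a discrete-time stochastic control system with finitely many controls can be sustained exactly by a rule that is both time-invariant and non-randomized. The answer is expressed through the entropy $R$ of the control given the state and the entropy $F$ that the system forgets in one step. The first part deals with rules that may use the whole past. For every stationary measure we find the least rate of randomization that sustains it; in the ergodic case this rate is $\max\{R-F,0\}$. The second part deals with rules that use only the past noise. For bi-Lipschitz contracting systems with finitely many noise values, and for stationary measures satisfying a positivity and a regularity condition, such a rule exists if $R<F$ and does not exist if $R>F$. For linear systems, these criteria lead to a comparison of the entropy of the noise with the rate at which volumes contract.}

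\section{Introduction}

Gamertsfelder \cite{G} studies the system $y(t+1)=f(y(t),u(t),\sigma(t))$ under \emph{control plans}, which choose $u(t)$ as a non-randomized function of the observed noise $\sigma(0),\ldots,\sigma(t-1)$. It is shown there, following the continuous-time work \cite{BG}, that under controllability conditions the sets of occupational measures of such plans converge to the set $W$ of stationary measures. The plans that approach a given $\g\in W$ depend on time and on the horizon. There is also a time-invariant rule that keeps $\g$ exactly invariant, namely the feedback $\kappa(u|y)$ obtained by disintegrating $\g$. This rule, however, is randomized, so it is not a plan. Our question is whether the two properties can be combined: \emph{which stationary measures can be sustained exactly by a time-invariant rule without randomization?} The control set is finite throughout.

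Let $(y,u)$ have the law $\g$ and let $y'=f(y,u,\sigma)$. The answer involves the two entropies
$$R(\g)=H(u\,|\,y),\qquad F(\g)=H(y,u,\sigma\,|\,y').$$
The first is the randomness drawn by the feedback in one step. The second is the information about that step which cannot be recovered from the new state. A controller that remembers this information can use it in place of random numbers.

In the first part, the rule may depend on all past states, controls and noise values. We find the least rate of randomization needed to sustain an arbitrary $\g\in W$, and we show that this rate is attained (Theorem \ref{thm:rate}). For ergodic $\g$ it equals $\max\{R(\g)-F(\g),0\}$. No controllability or contraction is assumed.

In the second part, the rule is a \emph{stationary plan} $u(t)=\pi(\sigma(t-1),\sigma(t-2),\ldots)$. This asks for more, much as a strong solution of a stochastic equation is more than a weak one (see \cite{Y}). We assume that the noise takes finitely many values, that the maps $f(\cdot,u,\sigma)$ are bi-Lipschitz contractions, that $\kappa$ is positive and Lipschitz, and that certain Radon--Nikodym derivatives are H\"older continuous in the mean. Then a stationary plan generating $\g$ exists if $R(\g)<F(\g)$ and does not exist if $R(\g)>F(\g)$ (Theorem \ref{thm:plan}). At equality both outcomes occur.

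Consider, for instance, the linear system of \cite[Example 3]{G} with finitely many noise values and a nonsingular matrix $A$, $\|A\|<1$. If $H(\sigma)\ge\log(1/|\det A|)$, then \emph{every} stationary measure is sustained by a non-randomized time-invariant rule that uses the whole past. A scalar example shows that this threshold is sharp.

Elimination of randomization is a classical subject in the theory of Markov decision processes. For finite models it can be achieved by non-stationary past-dependent policies \cite{Ro}. For atomless discounted and absorbing models, deterministic policies reproduce any finite vector of costs (see \cite{FP} and also \cite{DP}). These results match finitely many integrals, and no entropy appears in them. Here the entire measure is prescribed, on a state space that may be non-denumerable.

The closest results known to us belong to ergodic theory. Kieffer \cite{K} and Alpern and Prasad \cite{AP} construct stationary codes with prescribed finite-dimensional marginals on finite or countable alphabets. Their codes need not be causal, and no entropy condition arises. Sinai's theorem \cite{S}, in its one-sided form (see also \cite{OW}), produces a whole independent process as a causal function of a source, and there entropy is decisive. Our problem lies between these two, since the dynamics decide how much of the law of the process is fixed by $\g$. It has a feature absent from both: the noise is at once the only source of randomness and an input recorded by the state, and each control changes what the state will reveal later. We are not aware of an earlier treatment of this problem.

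Several of our tools are borrowed. The quantity $F$ is a version of Ruelle's folding entropy \cite{Ru}, and for iterated function systems $R-F+H(\sigma)$ is closely related to the projection entropy of \cite{FH}. Recovering random numbers from a reversed transition is the idea of bits-back coding \cite{FrH}; see also \cite{IZ} and \cite{N}. We also use the interval algorithm \cite{HH}, a variant of the leftover hash lemma \cite{ILL}, a coupling that goes back to \cite{Ha}, and the Baire category method of Burton and Rothstein (see \cite{BKS}).

The material is arranged in the following way. Section \ref{sec:prelim} contains the definitions. Sections \ref{sec:rate} and \ref{sec:plan} state the two main theorems, and Section \ref{sec:linear} applies them to linear systems. The theorems are proved in Sections \ref{sec:proof1} and \ref{sec:proof2}.

\section{The Control System, Its Stationary Regimes and Preliminaries}
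\label{sec:prelim}

We work with the system
\begin{equation}\label{eq:system}
y(t+1)=f(y(t),u(t),\sigma(t))
\end{equation}
under the following standing assumptions.
\begin{itemize}
\item $Y$ and $S$ are compact metric spaces, $\hat U$ is a finite set with at least two elements, and $f:Y\times\hat U\times S\to Y$ is continuous.
\item The random elements $\sigma(t)\in S$ are independent and have a common law $p$.
\end{itemize}
A probability measure $\g$ on $Y\times\hat U$ belongs to the set $W$ of \emph{stationary measures} if, for $(y,u,\sigma)$ distributed according to $\g\times p$, the point $y'=f(y,u,\sigma)$ has the same law as $y$. We denote this law by $\mu$ and write $\g(dy,u)=\mu(dy)\kappa(u|y)$. Drawing each $u(t)$ afresh from $\kappa(\cdot|y(t))$ gives a stationary Markov chain, called the \emph{chain of $\g$}. We say that $\g$ is \emph{ergodic} if this chain is.

Let $\kappa^*(y,u,\sigma)$ be the mass that the conditional law of the triple given $y'$ assigns to the single point $(y,u,\sigma)$. Put
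\begin{equation}\label{eq:RF}
R(\g)=-E\log\kappa(u|y),\quad F(\g)=-E\log\kappa^*(y,u,\sigma),\quad
\ph=\log\frac{\kappa^*(y,u,\sigma)}{\kappa(u|y)} .
\end{equation}
Here $R(\g)$ is finite, $F(\g)\in[0,\infty]$, and $\ph^+$ is integrable. Write $\ph_t=\ph(y(t),u(t),\sigma(t))$. By the ergodic theorem, along the chain of $\g$,
\begin{equation}\label{eq:Lambda}
\lim_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\ph_t=\Lambda(y(0))\in[-\infty,\infty)\quad\text{a.s.},
\end{equation}
where $\Lambda(y(1))=\Lambda(y(0))$ a.s. We have used the standard fact that an invariant random variable of a stationary Markov chain is a function of its initial state. Note that $\int\Lambda\,d\mu=R(\g)-F(\g)$, and that $\Lambda$ is constant if $\g$ is ergodic.

\begin{Definition}
A \emph{regime} sustaining $\g$ is the law $P$ of a stationary process $(y(t),u(t),\sigma(t))$, $t\in\mathbb Z$, such that (\ref{eq:system}) holds, $(y(0),u(0))$ has the law $\g$, and $\sigma(0)$ has the law $p$ and is independent of $(u(0),\mathcal F_-)$. Here $\mathcal F_-$ is generated by all the variables with negative time indices; in particular, it determines $y(0)$. The set of such regimes is denoted by $\J(\g)$. The \emph{rate of randomization} of $P$ is
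$$\h(P)=H(u(0)\,|\,\mathcal F_-).$$
\end{Definition}

Thus $\h(P)=0$ means that the control is a fixed Borel function of the past. If such a regime exists, we say that $\g$ is \emph{sustained without randomization}. If there is a regime in which $y(0)$ and $u(0)$ are Borel functions of $(\sigma(-1),\sigma(-2),\ldots)$ alone, we say that $\g$ is \emph{generated by a stationary plan}. The second property implies the first.

The symbols $H$ and $I$ denote entropy and mutual information. We write $u_{[0,n)}=(u(0),\ldots,u(n-1))$, and similarly for $\sigma$ and for $w(t)=(u(t),\sigma(t))$.

\begin{Lemma}\label{lem:usc}
The set $\J(\g)$ is non-empty and weakly compact, $\h$ is upper semicontinuous on it, and
\begin{equation}\label{eq:rate}
\h(P)=\lim_{n\to\infty}\frac1nH\big(u_{[0,n)}\,\big|\,y(0),\sigma_{[0,n)}\big).
\end{equation}
\end{Lemma}
{\bf Proof.} The chain of $\g$ is a regime, and each condition in the definition is preserved by weak limits. The numbers $H(u(t)\,|\,y(0),w_{[0,t)})$ decrease to $\h(P)$. Each of them is the infimum of $-E\log q(u(t)|y(0),w_{[0,t)})$ over continuous strictly positive kernels $q$, so it is upper semicontinuous in $P$. Conditioning on the noise at times $\ge t$ does not change these numbers, and the chain rule gives (\ref{eq:rate}). $\ \Box$

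\section{The least rate of randomization that sustains a stationary measure}
\label{sec:rate}

\begin{Theorem}\label{thm:rate}
For every $\g\in W$,
\begin{equation}\label{eq:main}
\min_{P\in\J(\g)}\h(P)=\int_Y\max\{\Lambda(y),0\}\,\mu(dy).
\end{equation}
The minimum is attained on a dense $G_\delta$ subset of $\J(\g)$. If $\g$ is ergodic, it equals $\max\{R(\g)-F(\g),0\}$.
\end{Theorem}
{\bf Proof.} See Section \ref{sec:proof1}. $\ \Box$

\begin{Corollary}\label{cor:iff}
A measure $\g\in W$ is sustained without randomization if and only if $\Lambda\le0$ $\mu$-a.e. For ergodic $\g$ this condition reads $R(\g)\le F(\g)$. No $\g\in W$ with $R(\g)>F(\g)$ is generated by a stationary plan.
\end{Corollary}
{\bf Proof.} Use (\ref{eq:main}) and $\int\Lambda\,d\mu=R(\g)-F(\g)$. $\ \Box$

If $Y$ and $S$ are finite, then $\ph=\log p(\sigma)+\log\mu(y)-\log\mu(y')$, so $\Lambda=-H(\sigma)$ and there is no obstruction. There is also none if the conditional law of $(y,u,\sigma)$ given $y'$ has no atoms, since then $\Lambda=-\infty$. The obstruction appears when the state keeps a long record of the past, as in Section \ref{sec:linear}.

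\section{Generation of stationary measures by stationary plans}
\label{sec:plan}

Write $f_{u\sigma}=f(\cdot,u,\sigma)$, and let $d$ be the metric of $Y$.

\begin{Definition}
A bounded Borel function $\psi$ on $Y$ is \emph{H\"older in the mean}, written $\psi\in\H$, if there is $C\ge1$ with the following property. For every $\delta\in(0,1)$, some function $\psi_\delta$ with Lipschitz constant at most $C\delta^{-C}$ satisfies $\int|\psi-\psi_\delta|\,d\mu\le\delta$.
\end{Definition}

Consider the following conditions.
\begin{itemize}
\item[(A1)] $S$ is finite, $p(\sigma)>0$ for all $\sigma$, and there are $0<\theta'\le\theta<1$ such that $\theta'd(x,y)\le d(f_{u\sigma}(x),f_{u\sigma}(y))\le\theta d(x,y)$ for all $x,y,u,\sigma$.
\item[(A2)] The functions $\kappa(u|\cdot)$ are Lipschitz and strictly positive on $Y$.
\item[(A3)] The derivatives $J_{u\sigma}=d\big((f_{u\sigma})_*\mu\big)/d\mu$ belong to $\H$.
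\end{itemize}
Under (A1) and (A2) these derivatives exist and are bounded, because stationarity gives $\mu\ge p(\sigma)(\min\kappa)(f_{u\sigma})_*\mu$. Since $f_{u\sigma}$ is injective, we have $\kappa^*=p(\sigma)\kappa(u|y)J_{u\sigma}(y')$ and
\begin{equation}\label{eq:J}
F(\g)=H(u,\sigma\,|\,y')<\infty,\qquad R(\g)-F(\g)=E\log J_{u\sigma}(y')-H(\sigma).
\end{equation}

\begin{Theorem}\label{thm:plan}
Let $\g\in W$ and let \textnormal{(A1)--(A3)} hold. If $R(\g)<F(\g)$, then $\g$ is generated by a stationary plan. If $R(\g)>F(\g)$, then it is not.
\end{Theorem}
{\bf Proof.} See Section \ref{sec:proof2}. $\ \Box$

We do not know whether (A3) can be dropped. The next two examples show that the equality $R(\g)=F(\g)$ does not decide the question. In both, $\hat U=S=\{0,1\}$ and $Y=[0,3/2]$. Any two of the maps $f_{u\sigma}$ coincide or have disjoint images, so (A3) follows from (A2).

{\bf Example 1.} Let $y(t+1)=y(t)/3+u(t)$. The state records all past controls, so $\g$ fixes the law of the control process. Here $R(\g)$ is the entropy of that process and $F(\g)=H(\sigma)$. Theorem \ref{thm:plan} thus reduces to a one-sided coding theorem of Sinai's type. If $\kappa(\cdot|y)\equiv p$, then $R(\g)=F(\g)$, and the plan $u(t)=\sigma(t-1)$ generates $\g$.

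{\bf Example 2.} Let $y(t+1)=y(t)/3+\sigma(t)$ and $\kappa\equiv1/2$. Then $R(\g)=F(\g)=\log2$ and $\ph=0$, so $\g$ is sustained without randomization. However, $y(0)$ determines the entire past noise. A stationary plan would make $u(0)$ a function of $y(0)$, so none generates $\g$.

\section{Applications to linear systems}
\label{sec:linear}

Let $S$ be finite, with $p(\sigma)>0$ for all $\sigma$, and consider
\begin{equation}\label{eq:linear}
y(t+1)=Ay(t)+c(u(t),\sigma(t)),\qquad \|A\|<1,\quad \det A\ne0,
\end{equation}
on a compact forward invariant set $Y\subset\mathbb R^m$. Example 3 of \cite{G} has this form, with $c(u,\sigma)=B(\sigma)u+\sigma$. Put $\chi=\log(1/|\det A|)$.

\begin{Corollary}\label{cor:linear}
\textnormal{(i)} If $H(\sigma)\ge\chi$, then every stationary measure of (\ref{eq:linear}) is sustained without randomization.

\textnormal{(ii)} Let $\g\in W$ satisfy \textnormal{(A2)}, and let $\mu$ have a density $\varrho$ such that
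\begin{equation}\label{eq:besov}
\|\varrho(\cdot+v)-\varrho\|_{L^1(\mathbb R^m)}\le C|v|^s\quad\text{for some }C,s>0\text{ and all }v.
\end{equation}
Then $\g$ is generated by a stationary plan if $H(\sigma)>\chi$, and is not if $H(\sigma)<\chi$.
\end{Corollary}
{\bf Proof.} (i) For any $\g\in W$, injectivity gives $F(\g)=H(u,\sigma|y')$, and hence
$$R(\g)-F(\g)=I(u,\sigma;y')-I(u;y)-H(\sigma).$$
Let $\zeta$ be uniform on the unit ball and independent of $(y,u,\sigma)$. Let $D_k$ be the differential entropy of $y+A^k\zeta$; it is finite and bounded above in $k$. Since $y'+A^{k+1}\zeta=A(y+A^k\zeta)+c(u,\sigma)$, conditioning on $(u,\sigma)$ gives
$$D_{k+1}-D_k=-\chi+I(u,\sigma;y'+A^{k+1}\zeta)-I(u;y+A^k\zeta).$$
By data processing and lower semicontinuity, the two informations converge to $I(u,\sigma;y')$ and $I(u;y)$. The limit of $D_{k+1}-D_k$ cannot be positive, so
$$R(\g)-F(\g)\le\chi-H(\sigma)\le0 .$$
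Suppose that the invariant set $\{\Lambda>0\}$ has positive measure. The normalized restriction of $\g$ to it is a stationary measure with the same function $\ph$, and it violates the last inequality. Hence $\Lambda\le0$ a.e., and Corollary \ref{cor:iff} applies.

(ii) We have $\log J_{u\sigma}(y')=\chi+\log\varrho(y)-\log\varrho(y')$. An integrable difference of two identically distributed variables has mean zero, so (\ref{eq:J}) gives $R(\g)-F(\g)=\chi-H(\sigma)$. It remains to check (A3). The density $\varrho_1$ of $(f_{u\sigma})_*\mu$ satisfies a bound of the form (\ref{eq:besov}), and $\varrho_1\le C_1\varrho$. Let $\varrho^r$ and $\varrho_1^r$ be smooth mollifications at a scale $r<1$, and put $\psi=\varrho_1^r/(\varrho^r+r)$. Then $0\le\psi\le C_1$, the Lipschitz constant of $\psi$ is $O(r^{-m-2})$, and
$$\int|J_{u\sigma}-\psi|\,d\mu\le\|\varrho_1-\varrho_1^r\|_{L^1}+C_1\int_Y|\varrho^r+r-\varrho|\,dy=O(r^s+r).$$
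Thus $J_{u\sigma}\in\H$. $\ \Box$

\begin{Corollary}\label{cor:scalar}
Let $y(t+1)=ay(t)+bu(t)+\sigma(t)$, where $0<a<1$, $b\ne0$, $\hat U=S=\{0,1\}$ and $p$ is uniform. Let $\g$ be the stationary measure of a constant feedback $\kappa(1|y)\equiv\kappa_1\in(0,1)$.

\textnormal{(i)} $\g$ is sustained without randomization if and only if $a\ge1/2$.

\textnormal{(ii)} $\g$ is generated by a stationary plan for $a=2^{-1/k}$, $k=2,3,\ldots$, and for almost every $a\in(1/2,1)$. The exceptional set of $a$ can be chosen independently of $b$ and $\kappa_1$.
\end{Corollary}
{\bf Proof.} In the chain of $\g$ the state is $y=X+bV$, where $X=\sum_{k\ge0}a^k\sigma_k$, $V=\sum_{k\ge0}a^ku_k$, and the independent digits $\sigma_k,u_k$ are numbered backwards in time.

(i) For $a\ge1/2$ use Corollary \ref{cor:linear}(i). Let $a<1/2$, and choose an integer $j\ge1$ with $a^{-j}(1-2a)>|b|$. Two values of $X$ whose digits first differ at position $i$ are at least $a^i(1-2a)/(1-a)$ apart. The digits $u_0,\ldots,u_{k-1}$ locate $bV$ in an interval of length $|b|a^k/(1-a)$. Hence, for $k\ge j$, these digits together with $y$ determine $\sigma_0,\ldots,\sigma_{k-j-1}$. They therefore determine
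$$a^{-k}\Big(\sum_{i\ge k-j}a^i\sigma_i+b\sum_{i\ge k}a^iu_i\Big),$$
and it follows that
$$I(u_k;y\,|\,u_0,\ldots,u_{k-1})\ge\iota:=I(u_0;a^{-j}X+bV).$$
We have $\iota>0$, since the two conditional laws given $u_0$ differ by a translation by $b$. By the chain rule, the information between $y$ and the first $n$ pairs of digits is at least $(n-j)(\iota+\log2)$. By the backward Markov property, this information equals $n(R(\g)+\log2-F(\g))$. Thus $R(\g)-F(\g)\ge\iota>0$.

(ii) Property (\ref{eq:besov}) is preserved by convolution, so by Corollary \ref{cor:linear}(ii) it suffices to check it for the law of $X$. If $a^k=1/2$, then $\sum_ia^{ki}\sigma_{ki}$ is an independent summand of $X$ which is uniform on $[0,2]$. Peres and Schlag \cite{PS} proved that, for almost every $a\in(1/2,1)$, the law of $X$ has a density in a Sobolev space $H^s(\mathbb R)$ with $s>0$. As the support is compact, this implies (\ref{eq:besov}). $\ \Box$

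\section{Proof of Theorem \ref{thm:rate}}
\label{sec:proof1}

A \emph{block} of length $n$ is a randomized rule for choosing $u(0),\ldots,u(n-1)$, given by Borel probabilities $k_t(u\,|\,y(0),w_{[0,t)})$. Unless stated otherwise, $y(0)$ has the law $\mu$. The \emph{path} of the block is $\omega=(y(0),w_{[0,n)})$, and its \emph{weight} is
$$\alpha(\omega)=\prod_{t<n}k_t(u(t)\,|\,y(0),w_{[0,t)}).$$
This is the probability of the control word given $y(0)$ and the noise word. Any non-anticipating procedure that uses auxiliary random variables defines a block with the same law of the path.

A block is \emph{exact} if $(y(t),u(t))$ has the law $\g$ for $0\le t<n$; then $y(n)$ has the law $\mu$. In a concatenation $BB'$, the block $B'$ is started afresh from the final state of $B$. Concatenations of exact blocks are exact, and so are mixtures of exact blocks of equal length. Let $M$ be the block of length one given by $\kappa$. A \emph{padded} block is a mixture $(1-\epsilon)B+\epsilon M^n$, where $B$ is exact of length $n$ and $0<\epsilon<1$.

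For an exact block $B$, let $P_B\in\J(\g)$ be the law of the two-sided repetition of $B$, shifted by an independent uniformly distributed phase.

\begin{Lemma}\label{lem:dense}
If $B$ is exact of length $n$ and $B_\epsilon=(1-\epsilon)B+\epsilon M^n$, then $P_{B_\epsilon}\to P_B$ as $\epsilon\to0$. The regimes $P_B$ with $B$ padded are dense in $\J(\g)$.
\end{Lemma}
{\bf Proof.} A fixed time window meets boundedly many blocks, which proves the first claim. Given $P\in\J(\g)$, the conditional laws of $u(t)$ given $(y(0),w_{[0,t)})$, $t<n$, define an exact block $B_n$ whose path has the same law as under $P$. A fixed window lies inside one block with probability tending to one, so $P_{B_n}\to P$. $\ \Box$

For an exact block, let $\beta(\omega)$ be the mass of the point $\omega$ under the conditional law of the path given $y(n)$.

\begin{Lemma}\label{lem:balance}
The law of the path of an exact block of length $n$ is absolutely continuous with respect to that of $M^n$, and
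\begin{equation}\label{eq:balance}
\beta(\omega)=\alpha(\omega)\exp\sum_{t<n}\ph_t\quad\text{a.s.}
\end{equation}
\end{Lemma}
{\bf Proof.} Exactness implies $\kappa(u(t)|y(t))>0$ a.s. Hence the law of the path has the density $\Delta=\alpha/\prod_t\kappa(u(t)|y(t))$ with respect to that of $M^n$. Since $y(n)$ has the law $\mu$ in both cases, $\Delta$ is also the density between the two conditional laws given $y(n)$. For $M^n$, the backward Markov property shows that the conditional mass of $\omega$ is $\prod_t\kappa^*(y(t),u(t),\sigma(t))$. Multiplying this by $\Delta$ gives (\ref{eq:balance}). $\ \Box$

\begin{Lemma}\label{lem:ergodic}
Let $B$ be padded, let $\psi\in L^1(\g\times p)$, and let $\bar\psi(y(0))$ be the limit of the time averages of $\psi$ along the chain of $\g$. Then the time averages of $\psi$ along $B^j$ converge to $\bar\psi(y(0))$ in $L^1$ as $j\to\infty$.
\end{Lemma}
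{\bf Proof.} Let $n$ be the length of $B$, and write $\psi_t=\psi(y(t),u(t),\sigma(t))$. The invariant variables of the repetition of $B$ have the form $v(y(0))$, where $v(y(n))=v(y(0))$ a.s.\ under $B$. By Lemma \ref{lem:balance}, $\bar\psi$ is such a function.

Let $v$ be any bounded function of this kind. As $B$ is padded, $v(y(n))=v(y(0))$ also under $M^n$. By the Markov property there are functions $v_t$ with $v(y(0))=v_t(y(t))$ a.s.\ under $M^n$, and so, by Lemma \ref{lem:balance}, under $B$. Exactness now gives
$$E_B\Big[v(y(0))\sum_{t<n}\psi_t\Big]=E_{M^n}\Big[v(y(0))\sum_{t<n}\psi_t\Big]=n\int v\bar\psi\,d\mu .$$
This identifies the limit in the ergodic theorem for the repetition of $B$. $\ \Box$

A block can be run from a single number $r\in[0,1]$ by the \emph{interval rule} \cite{HH}. Divide $[0,1]$ into consecutive intervals in the proportions $k_0(\cdot|y(0))$, and let the one containing $r$ determine $u(0)$. After observing $\sigma(0)$, divide this interval in the proportions $k_1(\cdot|y(0),w(0))$, and continue. Suppose that $r$ is uniform and independent of $y(0)$ and of the noise. Then the path has the prescribed law and, given the path, $r$ is uniform on the last interval, whose length is $\alpha(\omega)$.

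\begin{Lemma}\label{lem:recycle}
For every padded block $B$ there are regimes $P_j\to P_B$ in $\J(\g)$ such that $\limsup_j\h(P_j)\le\int\Lambda^+d\mu$.
\end{Lemma}
{\bf Proof.} Let $N$ be the length of $B^j$, and let $\alpha,\beta$ refer to $B^j$. Identify paths with real numbers by a Borel injection. Let $\Phi_y$ be the conditional distribution function of the path given that its final state is $y$.

Given a path $\omega^-$ ending at $y$, choose $r$ uniformly in the interval
$$Q^-=[\Phi_y(\omega^--0),\ \Phi_y(\omega^-)].$$
It has length $\beta(\omega^-)$ and may be a single point. From $y$, run $B^j$ by the interval rule with this $r$ and fresh noise $\sigma^+$. Let $\omega^+$ be the new path, $u^+$ its control word and $Q^+$ the last interval.

If $\omega^-$ has the law of the path of $B^j$, then $r$ is uniform on $[0,1]$ conditionally on $y$. Hence $\omega^+$ has that law too. Take the two-sided stationary chain of paths with this transition and shift it by a uniform phase. This gives $P_j\in\J(\g)$. As each path has the law of the path of $B^j$, we have $P_j\to P_B$.

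Revealing the phase changes the entropy in (\ref{eq:rate}) by at most $\log N$, and the paths at the two ends of the window contribute a bounded amount. Therefore
$$N\h(P_j)\le H(u^+\,|\,\omega^-,\sigma^+)=E\Big[\log\frac{|Q^-|}{|Q^-\cap Q^+|};\ |Q^-|>0\Big].$$
Let $\delta^\pm$ be the distance from $r$ to the ends of $Q^\pm$, divided by $|Q^\pm|$. Given $\omega^\pm$ with $|Q^\pm|>0$, the variable $\delta^\pm$ is uniform on $[0,1/2]$. Also $|Q^-\cap Q^+|\ge\delta^-\delta^+\min\{|Q^-|,|Q^+|\}$. Using (\ref{eq:balance}), we get
\begin{align*}
N\h(P_j)&\le E\big(\log\beta(\omega^-)-\log\alpha(\omega^+)\big)^++2(1+\log2)\\
&\le E\Big(\sum_{t<N}\ph_t(\omega^-)\Big)^++E\big|\log\alpha(\omega^-)-\log\alpha(\omega^+)\big|+2(1+\log2).
\end{align*}
The function $\log\alpha$ is a sum of integrable terms over the $j$ copies of $B$. By the ergodic theorem, $N^{-1}\log\alpha$ approaches in $L^1$ a function of the state that takes the same value at the two ends of a path. Since $\omega^-$ ends where $\omega^+$ begins, the second expectation is $o(N)$.

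For the first expectation, apply Lemma \ref{lem:ergodic} to $\psi=\max\{\ph,-k\}$. This gives $\limsup_j\h(P_j)\le\int\bar\psi^+d\mu$. Finally, $\bar\psi$ decreases to $\Lambda$ as $k\to\infty$. $\ \Box$

\medskip\noindent
{\bf Proof of Theorem \ref{thm:rate}.} Let $P\in\J(\g)$, and let $B_n$ be the block used in the proof of Lemma \ref{lem:dense}. Since $\alpha\le1$ and $\beta\le1$, (\ref{eq:balance}) implies
$$-\log\alpha\ge1_{\{\Lambda(y(0))>0\}}\sum_{t<n}\ph_t .$$
By absolute continuity, $\Lambda(y(0))=\Lambda(y(t))$ a.s. So each of the $n$ terms on the right has the same expectation as in the chain of $\g$, namely $\int\Lambda^+d\mu$. The expectation of the left side is the entropy in (\ref{eq:rate}). Thus $\h(P)\ge\int\Lambda^+d\mu$.

The sets $\{P:\h(P)<\int\Lambda^+d\mu+1/k\}$ are open by Lemma \ref{lem:usc}, and dense by Lemmas \ref{lem:dense} and \ref{lem:recycle}. By Baire's theorem their intersection is a dense $G_\delta$ set. $\ \Box$

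\section{Proof of Theorem \ref{thm:plan}}
\label{sec:proof2}

The negative statement is contained in Corollary \ref{cor:iff}. In this section we assume (A1)--(A3) and
$$g:=\tfrac12\big(F(\g)-R(\g)\big)>0 .$$
The construction of Lemma \ref{lem:recycle} no longer suffices, because it leaves the controls dependent on earlier controls and on the phase. Instead, we insert occasional episodes whose starting times and controls can be read from the noise.

Call a block \emph{regular} if, for each word $w$, its weight is a function of $y(0)$ belonging to $\H$.

\begin{Lemma}\label{lem:class}
The class $\H$ contains the Lipschitz functions. It is closed under forming Lipschitz functions of finitely many of its elements, under $\psi\mapsto\psi\circ f_{u\sigma}$, and under
$$\psi\mapsto\mathcal L_{u\sigma}\psi=d\big((f_{u\sigma})_*(\psi\mu)\big)/d\mu .$$
\end{Lemma}
{\bf Proof.} We may truncate the approximations, and we may extend Lipschitz functions from subsets. The first two claims are then immediate, and the third follows from the boundedness of $J_{u\sigma}$. For the last, let $\tilde\psi_\delta$ be a Lipschitz extension of $\psi_\delta\circ f_{u\sigma}^{-1}$, bounded by $\sup|\psi|$ and with constant at most $C\delta^{-C}/\theta'$. Then
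$$\int|\mathcal L_{u\sigma}\psi-J_{u\sigma}\tilde\psi_\delta|\,d\mu=\int|\psi-\psi_\delta|\,d\mu\le\delta .$$
It remains to replace $J_{u\sigma}$ by its own approximation. $\ \Box$

Thus $M$ is regular, and so are concatenations and mixtures of regular blocks. The weights of a padded block are bounded away from zero. Hence the probabilities $k_t$ of a padded regular block belong to $\H$ and are bounded away from zero.

For probability vectors $q,\bar q$ on a finite set, define a transition kernel by
\begin{equation}\label{eq:coupling}
\mathsf C_{q,\bar q}(z'|z)=\frac{1}{\max\{q(z),\bar q(z)\}}\left(\bar q(z)1_{\{z'=z\}}+\frac{(q-\bar q)^+(z)\,(\bar q-q)^+(z')}{\frac12\|q-\bar q\|_1}\right),
\end{equation}
the last fraction being zero if $q=\bar q$. It turns a variable with law $q$ into one with law $\bar q$, and changes its value with probability $\frac12\|q-\bar q\|_1$. It is Lipschitz in $(q,\bar q)$ as long as $\bar q$ is bounded away from zero, since $x_1x_2/x_3$ is Lipschitz on $\{0\le x_1,x_2\le x_3\}$.

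\begin{Lemma}\label{lem:merge}
Run two trajectories with the feedback $\kappa$ and the same noise, coupling their controls at each step by (\ref{eq:coupling}). The probability that the controls disagree at some time $\ge t$ tends to zero as $t\to\infty$, uniformly in the initial states. In particular, $\g$ is ergodic and $\Lambda=-2g$.
\end{Lemma}
{\bf Proof.} After $i$ consecutive agreements, the next controls disagree with probability at most $\min\{1-\min\kappa,\,C\theta^i\}$. So, from any moment, they agree forever with probability at least some $c>0$. More than $k$ disagreements occur with probability at most $(1-c)^k$. One of the first $k$ disagreements is preceded by $i$ consecutive agreements with probability at most $kC\theta^i/(1-\theta)$. Outside these two events, there is no disagreement at a time $\ge ki$. It follows that the feedback $\kappa$ has only one invariant law, which is therefore ergodic. $\ \Box$

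The next lemma says that the final state of a long block leaves its noise word very uncertain.

\begin{Lemma}\label{lem:hidden}
Let $B$ be padded and let $n$ be the length of $B^j$. There are events $\G_n$, depending on the path of $B^j$, such that $\Pr(\G_n)\to1$ as $j\to\infty$ and
$$\Pr\big(\sigma_{[0,n)}=s,\ \G_n\,\big|\,y(n)\big)\le e^{-gn}\quad\text{a.s., for every }s\in S^n.$$
\end{Lemma}
{\bf Proof.} Put $\bar\alpha(w)=\int\alpha(y,w)\mu(dy)$ and
$$\G_n=\Big\{\sum_{t<n}\ph_t\le-\tfrac32gn,\quad\alpha\le e^{gn/2}\bar\alpha\Big\}.$$
By injectivity, a path is determined by $y(n)$ and $w$. By (\ref{eq:balance}), each path in $\G_n$ has conditional mass at most $e^{-gn}\bar\alpha(w)$. For a fixed noise word, the numbers $\bar\alpha(w)$ sum to one over the control words. This proves the inequality.

The first condition in $\G_n$ holds with probability tending to one, by Lemmas \ref{lem:ergodic} and \ref{lem:merge}. For the second, note that
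$$E\log^+(\alpha/\bar\alpha)\le I(y(0);w_{[0,n)})+1 .$$
In the two-sided repetition of $B$, contraction makes $y(0)$ a function of $w_{(-\infty,0)}$. So this information is at most $H(w_{[0,n)})-H(w_{[0,n)}\,|\,w_{(-\infty,0)})$. The last quantity is $o(n)$, as for any stationary process with a finite alphabet. Markov's inequality completes the proof. $\ \Box$

In particular, $|S|\ge2$, so $p_*=\max_\sigma p(\sigma)<1$.

\begin{Lemma}\label{lem:episode}
Let $B$ be padded and regular, of length $n_0$, and let $\eta>0$. There is $L$ with the following property. For every $\ell=L+jn_0$ and for $D=\lceil|\hat U|^\ell/\eta\rceil$, there are regular blocks $E_1,\ldots,E_D$ and non-randomized plans $\pi^1,\ldots,\pi^D$, all of length $\ell$, such that:

\textnormal{(i)} the uniform mixture of $E_1,\ldots,E_D$ has the same weights as $M^LB^j$;

\textnormal{(ii)} if $\xi$ is uniform on $\{1,\ldots,D\}$ and independent of $y(0)$, and $E_\xi$ is used, then with probability at least $1-2\eta$,
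$$u(t)=\pi^\xi_t(\sigma_{[0,t)})\quad\text{for all }L\le t<\ell .$$
\end{Lemma}
{\bf Proof.} Take $L$ large and even. Let $C$ be a constant in the definition of $\H$ that serves for all the probabilities $k_t$ of $B$, and put
$$\delta_i=\theta^{(L/2+in_0)/(C+1)},\qquad i=0,1,\ldots$$

We first define an auxiliary trajectory, the \emph{leader}. It is driven by the same noise as the true trajectory and starts at a fixed point of $Y$. For $L$ steps it uses $\kappa$. In the $i$-th period of length $n_0$ after that, it uses Lipschitz approximations to the probabilities $k_t$, evaluated at its own state and history. We take these with error $O(\delta_i)$ in $L^1(\mu)$ and Lipschitz constant $O(\delta_i^{-C})$; projection onto the simplex makes them probability vectors.

The true trajectory follows the leader. At each step its control is obtained from the leader's control by (\ref{eq:coupling}), where $q$ is the leader's current probability vector and $\bar q$ is the one prescribed by $M^LB^j$. The true trajectory thus has the law prescribed by $M^LB^j$.

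By Lemma \ref{lem:merge}, a disagreement in $[L/2,L)$ has probability tending to zero as $L\to\infty$. If there is no disagreement from time $L/2$ until the $i$-th period, the two states at the start of this period are $O(\delta_i^{C+1})$ apart. Unconditionally, the true state has the law $\mu$. Hence the first disagreement at a time $\ge L/2$ falls in this period with probability $O(\delta_i)+O(\delta_i^{-C}\delta_i^{C+1})=O(\delta_i)$. The constants do not depend on $L$, $i$ or $j$. We can therefore fix $L$ so that, for every $j$, the controls agree on $[L,\ell)$ with probability at least $1-\eta$.

Now run the leader by the interval rule from a uniform number $r$, and put $\xi=\lceil Dr\rceil$. Let $E_\xi$ be the block followed by the true trajectory conditionally on $\xi$. Then (i) holds. The weights of $E_\xi$ are finite linear combinations of products of kernels (\ref{eq:coupling}), so $E_\xi$ is regular by Lemma \ref{lem:class}.

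Let $\pi^\xi$ be the leader's plan for $r=(\xi-\frac12)/D$. For a fixed noise word, the interval rule divides $[0,1]$ into at most $|\hat U|^\ell$ intervals. So the leader departs from $\pi^\xi$ with probability at most $|\hat U|^\ell/D\le\eta$. This proves (ii). $\ \Box$

Define the \emph{prediction error} of a regime by
$$\E(P)=\inf_\psi P\big(u(0)\ne\psi(\sigma(-1),\sigma(-2),\ldots)\big),$$
where $\psi$ ranges over $\hat U$-valued functions of finitely many coordinates. This functional is upper semicontinuous. It vanishes exactly when $u(0)$ is a.s.\ a function of the past noise.

\begin{Lemma}\label{lem:improve}
For every $e_0\in(0,1]$ there is $\delta>0$ with the following property. If $B$ is padded and regular and $\E(P_B)<e_0+\delta$, then every neighbourhood of $P_B$ contains a regime $P_{B'}$ with $B'$ exact and regular and $\E(P_{B'})<e_0$.
\end{Lemma}
{\bf Proof.} Fix an integer $K\ge28/e_0$ and put
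$$\eta=\frac1K,\qquad c_0=\min\Big\{1,\frac{g}{3\log|\hat U|}\Big\},\qquad\delta=\frac{c_0e_0}{8K^2}.$$
These numbers do not depend on $B$. Given $B$, of length $n_0$, choose a predictor $\psi$ with error less than $e_0+\delta$ under $P_B$, and take $L$ from Lemma \ref{lem:episode}.

Let $n\to\infty$ through multiples of $n_0$; the symbols $o$ and $O$ refer to this limit. Put $N=Kn$ and $\nu=\eta/N$. Let $\ell$ be the largest number of the form $L+jn_0$ not exceeding $c_0n$. Take $D$, $E_\xi$ and $\pi^\xi$ from Lemma \ref{lem:episode}. Then $D=O(e^{gn/3})$. The rest of the proof has four parts.

\textbf{Part I: labelling the noise words.} Give each word in $S^{2n}$ an independent random label. The label is $0$ with probability $1-\nu$, and each of $1,\ldots,D$ with probability $\nu/D$. We say that there is a \emph{signal} $\xi$ at time $t$ if the window $\sigma_{[t-2n,t)}$ has the label $\xi\ne0$.

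For $s\in S^N$, put $\hat Z(s)=(\tau,\xi)$ if $\tau$ is the only time in $[2n,N-n)$ with a signal and this signal is $\xi$. Otherwise put $\hat Z(s)=\emptyset$. If the windows of $s$ are distinct, the law of $\hat Z(s)$ under the random labelling is the strictly positive vector $\bar q$ with
$$\bar q(\tau,\xi)=\nu(1-\nu)^{N-3n-1}/D .$$

An \emph{ordinary cycle} is the block $B^{N/n_0}$. Let $q(\cdot|y)$ be the conditional law of $\hat Z(\sigma_{[0,N)})$ in an ordinary cycle, given $y(N)=y$. We claim that the labels can be fixed so that
\begin{equation}\label{eq:labels}
\int\|q(\cdot|y)-\bar q\|_1\,\mu(dy)=o(1),\qquad\Pr(\text{signal at time }0)\le(1+o(1))\nu .
\end{equation}

Divide the cycle into $K$ segments of length $n$. Let $\G$ be the event that each segment satisfies the event of Lemma \ref{lem:hidden} and that all windows in the cycle are distinct. Two given windows coincide with probability at most $p_*^{2n}$, so $\Pr(\G)\to1$. Put
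$$m_y(s)=\Pr(\sigma_{[0,N)}=s,\ \G\,|\,y(N)=y).$$
Given its own final state, a segment is independent of $y(N)$. Hence the words with a prescribed $i$-th segment have $m_y$-mass at most $e^{-gn}$.

Every window contains a whole segment. So if a window of $s'$ equals a window of $s$, then a segment of $s'$ is a subword of $s$. For fixed $s$, such words $s'$ have mass at most $KNe^{-gn}$. For all other $s'$, the variables $\hat Z(s)$ and $\hat Z(s')$ are independent. Thus, for each $z$, the sum
$$X_z(y)=\sum_sm_y(s)\big(1_{\{\hat Z(s)=z\}}-\bar q(z)\big)$$
has mean zero and variance at most $KNe^{-gn}$ under the random labelling. There are $O(ne^{gn/3})$ values of $z$, so the mean of $\sum_z|X_z(y)|$ tends to zero uniformly in $y$. Also
$$\|q(\cdot|y)-\bar q\|_1\le\sum_z|X_z(y)|+2\Pr(\G^c\,|\,y(N)=y).$$
Finally, the probability of a signal at time $0$, as a function of the labels, has mean $\nu$ and variance at most $\nu p_*^{2n}=o(\nu^2)$. These estimates prove the claim. We now fix labels satisfying (\ref{eq:labels}).

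\textbf{Part II: construction of $B'$.} The block $B'$ consists of $K$ cycles of length $N$. The $i$-th cycle obeys an instruction $Z_i$, with $Z_1=\emptyset$.
\begin{itemize}
\item If $Z_i=\emptyset$, the cycle is ordinary. At its end, in the state $y$, compute $\hat Z$ from its noise and draw $Z_{i+1}$ from $\mathsf C_{q(\cdot|y),\bar q}(\cdot|\hat Z)$.
\item If $Z_i=(\tau,\xi)$, run $E_\xi$ at the positions $[\tau,\tau+\ell)$ of the cycle. Call this an \emph{episode}. Fill each of the two remaining stretches with copies of $B$ followed by fewer than $n_0$ copies of $M$. Put $Z_{i+1}=\emptyset$.
\end{itemize}
We show by induction that the initial state of the $i$-th cycle has the law $\mu$ and is independent of $Z_i$. Given $Z_i=\emptyset$, the final state has the law $\mu$, and $Z_{i+1}$ has the law $\bar q$ conditionally on this state. Given $Z_i\ne\emptyset$ and $\tau$, the index $\xi$ is uniform and independent of the initial state. By Lemma \ref{lem:episode}(i), the cycle then has the law of a concatenation of exact blocks, so its final state again has the law $\mu$. This completes the induction and shows that $B'$ is exact.

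The conditional probability of a word $w$ in an ordinary cycle, given $y(N)$, is a constant multiple of $\mathcal L_{w(N-1)}\cdots\mathcal L_{w(0)}\alpha(\cdot,w)$. Hence $q(z|\cdot)\in\H$. Sum over the instructions and use Lemma \ref{lem:class} and the Lipschitz property of (\ref{eq:coupling}). This shows that $B'$ is regular.

Conditionally on its type and on $\tau$, a cycle consists, in law, of at most three runs of copies of $B$ and at most $L+2n_0$ other steps. Each run starts from the law $\mu$. Therefore $P_{B'}\to P_B$.

\textbf{Part III: frequency of episodes.} We have $(1-4\eta)\eta\le1-\bar q(\emptyset)\le\eta$. In particular, each cycle is ordinary with probability at least $1-\eta$. Only the first of the $K$ cycles cannot contain an episode. So the mean number $\nu_1$ of episodes per unit time satisfies
$$(1-6\eta)\nu\le\nu_1\le\nu .$$
Let $c=\nu_1\ell$ be the mean fraction of time spent in episodes. For large $n$,
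\begin{equation}\label{eq:c}
\nu\ell\le2c,\qquad c\ge c_0/(2K^2).
\end{equation}

Call an episode \emph{announced} if its instruction equals the value $\hat Z$ computed in the preceding cycle. Such an episode begins exactly $N$ steps after a signal carrying its index $\xi$. All other signals are called \emph{false}. By (\ref{eq:labels}), unannounced episodes occur at the rate $o(\nu)$, and false signals at a rate at most $(6\eta+o(1))\nu$.

\textbf{Part IV: a better predictor.} To predict $u(t)$, look for a signal at the times $t-N-i$, $0\le i<\ell$. If there is one, take the least such $i$, with signal $\xi$, and predict $\pi_i^\xi(\sigma_{[t-i,t)})$. If there is none, use $\psi$. This predictor depends on finitely many past noise values. Under $P_{B'}$ it can fail only at the following times.
\begin{itemize}
\item Times outside episodes at which $\psi$ fails. By the last paragraph of Part II, their mean frequency is at most $(1-c)(e_0+\delta)+o(1)$.
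\item The $\ell$ times affected by each false signal. By (\ref{eq:c}), their mean frequency is at most $12\eta c+o(1)$.
\item Times in unannounced episodes. Their mean frequency is $o(1)$.
\item Times in an episode at which the control differs from $\pi^\xi$. By Lemma \ref{lem:episode}(ii), their mean frequency is at most $2\eta c+o(1)$.
\end{itemize}
Since $14\eta\le e_0/2$, adding these bounds and using (\ref{eq:c}) gives
$$\E(P_{B'})\le e_0+\delta-\tfrac12ce_0+o(1)\le e_0-\delta+o(1).$$
This proves the lemma. $\ \Box$

\medskip\noindent
{\bf Proof of Theorem \ref{thm:plan}.} Let $\mathcal C\subset\J(\g)$ be the closure of the set of regimes $P_B$ with $B$ exact and regular. It is compact and contains $P_M$. By Lemma \ref{lem:dense}, the regimes of padded regular blocks are dense in it.

Let $\mathcal U$ be a non-empty open subset of $\mathcal C$, and suppose that $e_0=\inf_{\mathcal U}\E>0$. Take $\delta$ from Lemma \ref{lem:improve}. The set $\{P\in\mathcal U:\E(P)<e_0+\delta\}$ is open and non-empty, so it contains some $P_B$ with $B$ padded and regular. Lemma \ref{lem:improve} then gives an element of $\mathcal U$ with prediction error below $e_0$, a contradiction.

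Hence the open sets $\{P\in\mathcal C:\E(P)<1/k\}$ are dense in $\mathcal C$. By Baire's theorem, $\E(P)=0$ for some $P\in\mathcal C$. In this regime the control is a fixed function of the past noise. By contraction, the state is a function of the past controls and noise values, and therefore of the past noise alone. Since $P\in\J(\g)$, the pair $(y(0),u(0))$ has exactly the law $\g$. $\ \Box$

\end{document}
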